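# Greedy assignment by desirability when the number of machines grows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romeijn and Romero Morales showed that, under a stochastic model for the Generalized Assignment Problem with a fixed number of machines, a single vector of multipliers makes their greedy algorithm asymptotically optimal. We ask how many machines a single vector can cope with, and what is gained by treating the jobs in order of desirability. We answer both questions for $n$ jobs with unit requirements, $m$ machines of capacity $n/m$, and i.i.d. exponential costs. Multipliers chosen independently of the instance can give asymptotic optimality in expectation if and only if $m\ln m=o(n)$. With equal multipliers and $m\to\infty$, the desirability order reduces the expected error of a fixed order to the fraction $\kappa=1-\tau=0.1956\ldots$, whatever the capacity, where $\int_0^\tau (e^y-1)y^{-1}\,dy=1$. In particular, the max-regret heuristic has expected cost $\kappa\ln n+O(1)$ on the exponential $n\times n$ assignment problem.

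*Keywords*: Generalized Assignment Problem; Greedy heuristic; Max-regret; Random assignment; Asymptotic optimality

## 1. Introduction

An instance of the *Generalized Assignment Problem* (*GAP*) consists of $n$ jobs and $m$ machines. Placing job $j$ on machine $i$ costs $c_{ij}$ and uses $a_{ij}$ units of the capacity $b_i$. A cheapest placement of all jobs solves

$$\begin{aligned}
\min\quad&\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_{j=1}^n a_{ij}x_{ij}\le b_i,&& i=1,\dots,m,\\
&\sum_{i=1}^m x_{ij}=1,&& j=1,\dots,n,\\
&x_{ij}\in\{0,1\},&& i=1,\dots,m;\ j=1,\dots,n.
\end{aligned}$$

The heuristic of Martello and Toth [11] gives each job a weight on each machine. It always serves the job with the largest *desirability*, the difference between its two smallest available weights. The same principle underlies Vogel's method for the transportation problem [13] and the max-regret heuristic of Balas and Saltzman [2], whose worst case is studied in [8].

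Romeijn and Romero Morales [14] introduced the weights $c_{ij}+\lambda_i a_{ij}$, together with a modified algorithm that postpones updating the desirabilities. They gave conditions under which one vector $\lambda$, depending only on the stochastic model, yields asymptotic optimality. As in the analysis of the GAP by Dyer and Frieze [5], the number of machines is fixed.

At the other extreme lies the $n\times n$ assignment problem with uniform or exponential costs. Its expected optimal value tends to $\pi^2/6$ (see [1]), and a matching-based heuristic attains bounded expected cost (see [9]). Serving the jobs greedily in a fixed order costs about $\ln n$ (see [10]). For exponential costs, always choosing the cheapest available entry does no better (see [7]). We know of no corresponding analysis of the desirability order.

In this paper we study the whole range between these extremes, for unit requirements, a common integer capacity $b$, and i.i.d. exponential costs with mean one. This case of the GAP is a transportation problem, so the error we measure is due to the heuristic and not to an integrality gap. Define

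$$\int_0^\tau\frac{e^y-1}{y}\,dy=1,\qquad \kappa=1-\tau=0.1956\ldots. \tag{1}$$

We prove the following.

* For $\lambda=0$, the desirability order minimizes the expected cost among all ordering rules that see only the two smallest available weights of each job.
* For $\lambda=0$, the expected error of both the original and the modified algorithm is $\kappa$ times that of a fixed order, up to $O(\sqrt b)$. This holds uniformly in $m$, $b$ and $n\le mb$. For $n=mb$ and $m\to\infty$ the remainder is negligible.
* For $n=mb\to\infty$, instance-independent multipliers can make the ratio of expected cost to expected optimal value tend to one if and only if $m\ln m=o(n)$. For $\lambda=0$ we also find the limiting ratio when $m\ln m$ is proportional to $n$.

We treat the desirabilities as a particle system from which the largest particles are removed. Monotone coupling and comparison with independent particles killed at a barrier are ideas from the study of branching-selection systems (see [3,4]). The Poisson clocks that we use are a standard device for the coupon collecting problem of Newman and Shepp [12].

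Section 2 gives the model and estimates the optimal value. Section 3 describes the algorithms and proves the first result. Section 4 proves the other two, and Section 5 summarizes. Four technical lemmas are proved in the appendix.

## 2. The model and its LP-relaxation

The following assumption is in force throughout.

**Assumption 2.1.** We have $m\ge2$, $a_{ij}=1$, $b_i=b\in\{1,2,\dots\}$, and $s:=mb-n\ge0$. The costs $C_{ij}$ are independent and exponential with mean one.

All constants implied by $O(\cdot)$ are absolute. Let $Z^*$ be the optimal value. By total unimodularity, it equals the value of the LP-relaxation.

**Theorem 2.2** (cf. Dyer, Frieze and McDiarmid [6]). *Consider minimizing a linear function of non-negative variables subject to $p$ fixed linear equations, with independent exponential cost coefficients of mean one. For any fixed feasible point, the expected optimal value is at most the sum of its $p$ largest coordinates.*

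**Proposition 2.3.** $n/m\le\mathscr E Z^*\le n/m+1$.

**Proof.** The lower bound is the expectation of $\sum_j\min_iC_{ij}$. If $n=mb$, apply Theorem 2.2 with $x_{ij}=1/m$ and $p=n+m-1$. The general case follows because deleting jobs cannot increase $Z^*-\sum_j\min_iC_{ij}$. □

The single vector used in [14] maximizes

$$\mathscr E\min_i(C_{i1}+\lambda_i)-\frac bn\sum_i\lambda_i$$

over $\lambda\ge0$. This function is concave and symmetric, and it does not increase along the diagonal. Hence $\lambda=0$ is a maximizer. Our model is not covered by the assumptions of [14], and we use none of the results of that paper.

## 3. A class of ordering rules

### 3.1. Existing greedy algorithms

Fix a deterministic $\lambda\in\mathbb R^m_+$. The *weight* of job $j$ on machine $i$ is $C_{ij}+\lambda_i$. A machine is *open* while it holds fewer than $b$ jobs, and *stage* $k$ is the period during which exactly $k$ machines are open. In stage 1 all remaining jobs go to the last machine.

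In a stage $k\ge2$, let $U_j<V_j$ be the two smallest weights of an unassigned job $j$ on the open machines. They are attained on its *first* and *second* machine. Its desirability is $R_j=V_j-U_j$. The algorithm of [14] then takes the following form.

**Modified greedy algorithm**

*Step* 0: Mark all jobs as unassigned.

*Step* 1 (update): For each unassigned job $j$, store its first machine $i_j$ and the value $\rho_j=R_j$.

*Step* 2: If no job is left, STOP. Otherwise try the unassigned job $j$ with the largest $\rho_j$. If $i_j$ is closed, go to Step 1. If it is open, assign $j$ to $i_j$ and repeat Step 2.

The *greedy algorithm* of [11] performs an update after every assignment. The *fixed order algorithm* assigns jobs $1,2,\dots,n$ in turn to their first machines. We denote the costs of the three algorithms by $Z^{\rm MG}$, $Z^{\rm G}$ and $Z^{\rm FO}$.

### 3.2. Two-value rules

The *history* consists of the assignments made so far, and of the values $(U_j,V_j)$ of the unassigned jobs at the start of each stage so far. It does not include the names of their first and second machines. A *two-value rule* selects the next job as a function of the history and assigns it to its first machine.

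All three algorithms are two-value rules. For the modified algorithm, note that $i_j$ is closed exactly when $U_j$ has changed since the last update.

Let $I_k(y)$ be the set of machines $i$ that are open in stage $k$ and have $\lambda_i\le y$.

**Lemma 3.1.** *Run a two-value rule, and condition on the history at any time from the start of a stage $k\ge2$ up to and including its last assignment. Then:*

(i) *The weight vectors of the unassigned jobs on the $k$ machines of this stage are independent.*

(ii) *The first and second machine of job $j$ form a uniformly distributed pair $(i,i')\in I_k(U_j)\times I_k(V_j)$ with $i\ne i'$.*

(iii) *Given this pair, the weights of job $j$ on the other machines $g$ are independent, each distributed as $\max(V_j,\lambda_g)$ plus an exponential variable with mean one.*

**Proof.** The weights of a job have density proportional to $\exp(-\sum_if_i)$ on $\{f\ge\lambda\}$. Conditioning on the two smallest values gives the claims at the start of stage $m$. They persist through a stage, since the selection of a job is determined by the history and its assignment discloses information about that job only.

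Now let machine $h$ close at the end of a stage $k\ge3$. The new values of job $j$ depend only on its own weights, so (i) is preserved. They also show whether $h$ was its first machine, its second machine, or neither. In the last case the pair is uniform over the pairs avoiding $h$, as required.

In the other cases the surviving member $i$ of the pair, with weight $y\in\{U_j,V_j\}$, becomes the first machine and is uniform on $I_{k-1}(y)$. Given $i$, the new second machine $i'\neq i$ and its weight $v>V_j$ have joint density

$$\mathbf 1\{\lambda_{i'}\le v\}\prod_{g\ne i,\ g\text{ open}}\exp\bigl(-(v-\max(V_j,\lambda_g))^+\bigr).$$

Since $\lambda_i\le V_j$, the product does not depend on $i$. Thus the new pair is uniform given $v$, and (iii) follows from lack of memory. □

### 3.3. Using the zero vector

From here to the end of Section 4.3 we take $\lambda=0$. Initially the $R_j$ are independent exponentials with rate $m-1$. By Lemma 3.1, each selected job goes to a uniformly distributed open machine. Between stages $k\ge3$ and $k-1$, the desirabilities change independently according to

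$$R\ \longmapsto\ \begin{cases}W&\text{with probability }1/k\quad\text{(the first machine closes)},\\ R+W&\text{with probability }1/k\quad\text{(the second machine closes)},\\ R&\text{otherwise,}\end{cases} \tag{2}$$

where $W$ is a new exponential variable with rate $k-2$. This transition maps a mean $a$ to $(1-1/k)a+2/(k(k-2))$. In particular, it maps the mean $1/(k-1)$ to $1/(k-2)$.

We may therefore generate the sequence of machines in advance, independently of the initial values and the randomness in (2). Give each machine a Poisson clock of rate one, and let each of its first $b$ rings call the next job, as long as jobs remain. Let $\Gamma_i$ be the time of the $b$th ring of clock $i$, and let $t_1>\dots>t_m$ be these times in decreasing order.

Let $Y_k$ be the number of these $mb$ rings that occur after $t_k$. The number of jobs left at the end of stage $k$ is

$$N_k=(Y_k-s)^+,$$

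whichever rule is used. Let $F_k(x)$ be the number of these jobs with $R_j\le x$, and let $S_k$ be the sum of their desirabilities, both taken before the transition. Let $F_k^+$ be the corresponding counting function at the start of stage $k$.

Initially $\mathscr EU_j=1/m$. At the end of each stage $k\ge2$, the value $U_j$ of a remaining job increases by $R_j$ with probability $1/k$. Hence the cost $Z$ of a two-value rule satisfies

$$\mathscr EZ=\frac nm+\sum_{k=2}^m\frac{\mathscr ES_k}{k}. \tag{3}$$

Under the fixed order, selection ignores the desirabilities, so $\mathscr ES_k=\mathscr EN_k/(k-1)$. We put

$$D:=\mathscr EZ^{\rm FO}-\frac nm=\sum_{k=2}^m\frac{\mathscr EN_k}{k(k-1)}. \tag{4}$$

If $s=0$, jobs are called at rate $k$ in stage $k$, and under the fixed order each has expected cost $1/k$. Thus

$$D=\mathscr Et_1-b\qquad\text{if }n=mb. \tag{5}$$

We will twice use the following *monotone coupling*. Suppose two finite point sets have counting functions $F\ge F'$. Match each point of the second set with the point of the same rank in the first, which is no larger. Use the same case of (2) and the same $W$ for matched points. All three maps in (2) are non-decreasing, so $F\ge F'$ still holds afterwards.

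**Theorem 3.2.** *For $\lambda=0$, the cost $Z$ of every two-value rule satisfies $\mathscr EZ\ge\mathscr EZ^{\rm G}$.*

**Proof.** Run both rules with the same clocks and initial values, under the monotone coupling. Every rule has $F_k\le\min(F_k^+,N_k)$, and the greedy algorithm has equality. By induction, its function $F_k$ is the larger one in every stage. The result follows from (3) and $S_k=\int_0^\infty(N_k-F_k(x))\,dx$. □

## 4. Probabilistic analysis of the algorithms

### 4.1. The remaining capacity

Put

$$\mu(t)=\mathscr E(\Gamma_1-t\mid\Gamma_1>t),\qquad \mu_k=\mu(t_k),\qquad\bar\mu=\frac1m\sum_{k=2}^m\mu_k.$$

**Lemma 4.1.** *The following statements hold for $2\le k\le m$.*

(i) $1\le\mu_2\le\dots\le\mu_m\le b$, $\ \mathscr E\bar\mu=O(\sqrt b)$, *and* $\mathscr E\mu_k^2=O(b\ln k)$.

(ii) $\mathscr E(Y_k\mid t_k)=(k-1)\mu_k$ *and* $\mathscr E\bigl((Y_k-(k-1)\mu_k)^6\mid t_k\bigr)=O(k^3\mu_k^6)$.

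**Proof.** See the appendix. □

Let $K=\lfloor m/2\rfloor+1$. The lemma implies

$$\mu_K\le2\bar\mu,\qquad\sum_{k>K}\frac{\mu_k}k\le2\bar\mu, \tag{6}$$

$$\mathscr E|Y_k-(k-1)\mu_k|=O(\sqrt{kb\ln k}),\qquad\mathscr EN_k^2=O(k^2b\ln k). \tag{7}$$

### 4.2. A stationary profile

A *profile* is the distribution function $F$ of a finite measure on $[0,\infty)$. Its *mass* is $F(\infty)$. Define

$$\sigma(F)=\int_0^\infty(F(\infty)-F(x))\,dx,\qquad\delta(F,H)=\int_0^\infty(F(x)-H(x))^+\,dx.$$

In expectation, transition (2) turns $F$ into

$$T_kF(x)=\Bigl(1-\frac2k\Bigr)F(x)+\frac{k-2}k\int_0^xF(x-y)e^{-(k-2)y}\,dy+\frac{F(\infty)}k\bigl(1-e^{-(k-2)x}\bigr). \tag{8}$$

The constant $\kappa$ comes from the function

$$p(y)=e^{-y}\int_y^\tau\frac{e^v}v\,dv\quad(0<y\le\tau),\qquad p(y)=0\quad(y>\tau).$$

Changing the order of integration and using (1), we obtain

$$\int_0^\tau p(y)\,dy=1,\qquad\int_0^\tau yp(y)\,dy=\int_0^\tau\frac{e^v-1-v}v\,dv=\kappa.$$

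Let $P$ be the distribution function of $p$, and put $Q_k(x)=(k-1)P((k-1)x)$. Then $\sigma(Q_k)=\kappa$, and $Q_k(x)=k-1$ for $x\ge\tau/(k-1)$.

The next lemma shows that a transition, followed by removal of the largest desirabilities, moves a profile towards a multiple of $Q_{k-1}$.

**Lemma 4.2.** *Let $k\ge3$ and $r\ge0$, let $F$ be a profile, and put $F^\circ=\min(T_kF,(k-2)r)$.*

(i) *If $F(\infty)\le(k-1)r$, then* $\delta(F^\circ,rQ_{k-1})\le(1-1/k)\,\delta(F,rQ_k)+O(rk^{-2})$.

(ii) *If $F(\infty)\ge(k-1)r$, then* $\delta(rQ_{k-1},F^\circ)\le(1-1/k)\,\delta(rQ_k,F)+O(rk^{-2})$.

**Proof.** The first two terms of (8) define a positive operator with $L^1$-norm $1-1/k$. Hence

$$\delta(T_kF,T_kH)\le(1-1/k)\,\delta(F,H)\qquad\text{whenever }F(\infty)\le H(\infty).$$

Moreover, $\delta$ obeys the triangle inequality, and it does not increase when both arguments are truncated at the same level. Both claims therefore follow from

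$$\int_0^\infty\bigl|\min(T_kQ_k(x),k-2)-Q_{k-1}(x)\bigr|\,dx=O(k^{-2}). \tag{9}$$

To prove (9), put $q=k-2$. The function $u\mapsto P(e^u)$ has a Lipschitz derivative. Indeed, with $y=e^u$, its derivative $yp(y)$ is continuous, and its second derivative is $(y-y^2)p(y)-y$ for $y<\tau$ and zero for $y>\tau$. Thus, uniformly in $y$,

$$P((1+1/q)y)=P(y)+yp(y)/q+O(q^{-2}).$$

Substitution in (8) gives $T_kQ_k(y/q)=qP(y)+\psi(y)+O(1/q)$, uniformly in $y$, where

$$\psi(y)=yp(y)+1-e^{-y}-\Bigl(P(y)-\int_0^yP(y-u)e^{-u}\,du\Bigr).$$

The expression in parentheses is $e^{-y}\int_0^ye^up(u)\,du$. It equals $1-e^{-y}+yp(y)$ for $y\le\tau$, and $e^{-y}(e^\tau-1)$ for $y>\tau$. Consequently

$$\psi(y)=(1-e^{\tau-y})^+.$$

The integrand in (9) is therefore $O(1/q)$. For large $q$ it vanishes when $x\ge(\tau+1)/q$, which gives (9). For each of the finitely many remaining $q$ the integral is finite, because $T_kQ_k$ has mass $q+1>q$. □

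We will sum such inequalities as follows. If $d_k\ge0$ and $d_{k-1}\le(1-1/k)d_k+e_k$ for $3\le k\le K$, then telescoping gives

$$\sum_{k=2}^K\frac{d_k}k\le d_K+\sum_{k=3}^Ke_k. \tag{10}$$

### 4.3. The error for the zero vector

We start with the lower bound.

**Proposition 4.3.** *For $\lambda=0$, every two-value rule has $\mathscr EZ\ge n/m+\kappa D-O(\sqrt b)$.*

**Proof.** Put

$$r_k=\mathscr E\Bigl(\mu_k-\frac s{k-1}\Bigr)^++c_0\sqrt b\,k^{-1/4}.$$

By (7), the absolute constant $c_0$ can be chosen so that

$$0\le r_k-\frac{\mathscr EN_k}{k-1}\le2c_0\sqrt b\,k^{-1/4}. \tag{11}$$

The first term of $r_k$ is non-decreasing in $k$, and the second is decreasing. By (6), both $\max_{k\le K}r_k$ and $\sum_{k=3}^K(r_k-r_{k-1})^+$ are $O(\sqrt b)$.

Let $\Phi_k=\mathscr EF_k$ and $d_k=\delta(\Phi_k,r_kQ_k)$. The integrand defining $d_k$ vanishes beyond $\tau/(k-1)$, so $d_K\le\tau r_K$. With $r=\max(r_k,r_{k-1})$, we have $\Phi_{k-1}\le\min(T_k\Phi_k,(k-2)r)$. Lemma 4.2(i) yields

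$$\begin{aligned}d_{k-1}&\le\delta(\Phi_{k-1},rQ_{k-1})+\tau(r-r_{k-1})\\&\le(1-1/k)d_k+O(rk^{-2})+\tau(r_k-r_{k-1})^+.\end{aligned}$$

By (10), $\sum_{k\le K}d_k/k=O(\sqrt b)$. Furthermore, by (11),

$$\mathscr ES_k\ge\int_0^{\tau/(k-1)}(\mathscr EN_k-\Phi_k(x))\,dx\ge\kappa\frac{\mathscr EN_k}{k-1}-d_k-O(\sqrt b\,k^{-1/4}).$$

Insert this in (3) for $k\le K$. The terms of (4) with $k>K$ sum to $O(\sqrt b)$ by (6), and the result follows. □

The upper bound requires two more lemmas. The first says that postponing the updates has little effect. Put $\varepsilon_k=k^{-1/8}$.

**Lemma 4.4.** *For both the greedy and the modified greedy algorithm, and each $k\ge2$, with probability $1-O(k^{-2})$ we have*

$$F_k\ge\min\Bigl(F_k^+,\ N_k-\frac{\varepsilon_k}4\max(N_k,k-1)\Bigr). \tag{12}$$

**Proof.** See the appendix. □

**Lemma 4.5.** *Let $M_k$ be the sum of the squares of the desirabilities that make up $S_k$. For both algorithms, $\mathscr EM_k=O(\sqrt{b\ln k}/k)$.*

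**Proof.** See the appendix. □

**Proposition 4.6.** *For $\lambda=0$ and $Z\in\{Z^{\rm G},Z^{\rm MG}\}$, we have $\mathscr EZ\le n/m+\kappa D+O(\sqrt b)$.*

**Proof.** We compare the algorithm with a slightly smaller population of independent particles. Condition on the clocks, and now put

$$r_k=\Bigl((1-\varepsilon_k)\mu_k-\frac s{k-1}\Bigr)^+,\qquad\nu_k=(k-1)r_k.$$

Both sequences are non-decreasing, and $\nu_m\le n$. Define continuous profiles by

$$H_m^+(x)=n(1-e^{-(m-1)x}),\qquad H_k=\min(H_k^+,\nu_k),\qquad H_{k-1}^+=T_kH_k.$$

The profile $H_k$ has mass $\nu_k$. Truncation does not increase the mean of a normalized profile, so the remark after (2) gives $\sigma(H_k)\le r_k$.

Let $d_k=\delta(r_kQ_k,H_k)$. Then $d_k\le\sigma(H_k)\le r_k$ and $\sigma(H_k)\le\kappa r_k+d_k$. Lemma 4.2(ii), with $r=r_{k-1}$, gives

$$d_{k-1}\le(1-1/k)d_k+O(r_kk^{-2}).$$

Thus $\sum_{k=2}^md_k/k=O(\bar\mu)$, by (6) and (10). Jensen's inequality gives $\mathscr Er_k\le\mathscr EN_k/(k-1)$, and so

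$$\sum_{k=2}^m\frac{\mathscr E\sigma(H_k)}k\le\kappa D+O(\sqrt b). \tag{13}$$

Next, start $n$ particles at the initial desirabilities and let them move according to (2). In stage $k$, delete all particles beyond the point at which $H_k^+$ reaches $\nu_k$, deleting none if there is no such point. Let $F'_k$, $N'_k$ and $S'_k$ be the counting function, number and sum of the survivors. Given the clocks, the particles are independent. Hence $F'_k$ has mean $H_k$, $S'_k$ has mean $\sigma(H_k)$, and $N'_k$ is binomial with mean $\nu_k$.

Couple the particles to the jobs monotonically whenever $F_k\ge F'_k$, and independently otherwise. Let $A_k$ be the event that, in every stage $l\ge k$, inequality (12) holds and

$$Y_l\ge(1-\varepsilon_l/4)(l-1)\mu_l,\qquad N'_l\le\nu_l+\varepsilon_l(l-1)\mu_l/4.$$

Each of these three conditions fails with probability $O(l^{-2})$, by Lemma 4.4, Lemma 4.1(ii) and Chernoff's bound, respectively. So $\Pr(A_k^c)=O(1/k)$.

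Suppose that $A_k$ occurs and $l\ge k$. If $\nu_l=0$, then $N'_l=0$. Otherwise, since $Y_l\ge\max(N_l,l-1)$,

$$N_l-\frac{\varepsilon_l}4\max(N_l,l-1)\ge\Bigl(1-\frac{\varepsilon_l}4\Bigr)Y_l-s\ge\nu_l+\frac{\varepsilon_l}2(l-1)\mu_l\ge N'_l.$$

In both cases $F_l\ge\min(F_l^+,N'_l)$. Induction from $l=m$ downwards now shows that $F_k\ge F'_k$.

Bounding the sum over the unmatched jobs by the Cauchy–Schwarz inequality, we get

$$S_k\le S'_k+\sqrt{u_kM_k},\qquad\text{where }u_k=|N_k-N'_k|+N_k\mathbf 1_{A_k^c}.$$

We have

$$|N_k-N'_k|\le|Y_k-(k-1)\mu_k|+\varepsilon_k(k-1)\mu_k+|N'_k-\nu_k|.$$

Lemma 4.1(i), (7) and the binomial variance therefore give $\mathscr Eu_k=O(k^{7/8}\sqrt{b\ln k})$. With Lemma 4.5,

$$\mathscr ES_k\le\mathscr E\sigma(H_k)+O(k^{-1/16}\sqrt{b\ln k}).$$

After division by $k$, the error terms sum to $O(\sqrt b)$. The result follows from (3) and (13). □

We can now state the first main result.

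**Theorem 4.7.** *Let $\lambda=0$ and $Z\in\{Z^{\rm G},Z^{\rm MG}\}$. Under Assumption 2.1, uniformly in $m$, $b$ and $n\le mb$,*

$$\mathscr E(Z-Z^*)=\kappa\,\mathscr E(Z^{\rm FO}-Z^*)+O(\sqrt b).$$

**Proof.** Combine Propositions 2.3, 4.3 and 4.6 with (4). □

No smaller order of remainder holds uniformly. For $m=2$ and $n=2b$ the greedy algorithm is optimal, whereas $D=\frac12\mathscr E|\Gamma_1-\Gamma_2|$ is of order $\sqrt b$.

**Corollary 4.8.** *Let $n=mb$, $\lambda=0$ and $Z\in\{Z^{\rm G},Z^{\rm MG}\}$.*

(i) *If $b=1$, then $\mathscr EZ=\kappa\ln n+O(1)$.*

(ii) *As $m\to\infty$, we have $\mathscr E(Z-Z^*)/\mathscr E(Z^{\rm FO}-Z^*)\to\kappa$, uniformly in $b$.*

(iii) *If $n\to\infty$ and $(m\ln m)/n\to\alpha\in[0,\infty)$, then*

$$\mathscr EZ/\mathscr EZ^*\to1+\kappa(x_\alpha-1),$$

*where $x_\alpha\ge1$ solves $x-1-\ln x=\alpha$.*

**Proof.** In case (i), $N_k=k-1$, so $D=\sum_{k=2}^n1/k$.

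For (ii) we must show that $D/\sqrt b\to\infty$, and it suffices to consider sequences along which $b$ is bounded or tends to infinity. In the first case, use (5) and $\mathscr Et_1\ge\ln m$. In the second, the central limit theorem shows that $(t_1-b)/\sqrt b\to\infty$ in probability. Its negative part has expectation at most one, so its expectation tends to infinity.

In case (iii), $b\to\infty$ and $(\ln m)/b\to\alpha$. For $x>1$, Chernoff's bound gives $\Pr(\Gamma_1>xb)\le e^{-b(x-1-\ln x)}$, and the exponent is asymptotically exact by Cramér's theorem. Integrating the union bound yields $\limsup\mathscr Et_1/b\le x_\alpha$. Conversely, $\mathscr Et_1\ge b$, and $m\Pr(\Gamma_1>xb)\to\infty$ for $1<x<x_\alpha$. Thus $\mathscr Et_1/b\to x_\alpha$, and (5) completes the proof. □

### 4.4. An arbitrary vector of multipliers

Unequal multipliers influence the order in which the machines fill up, and one might hope to avoid the logarithmic error in this way. We now show that this is impossible when $b\le m^{1/100}$.

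Let $n=mb$, fix any $\lambda$ and any two-value rule, and number the machines so that $\lambda_1\le\dots\le\lambda_m$. Put

$$w_k(y)=|I_k(y)|,\qquad z=m^{1/10},\qquad c_1=48^2.$$

The following lemma says that machines with small multipliers do not close much more slowly than the others.

**Lemma 4.9.** *If $m$ exceeds an absolute constant, then with probability at least $1-m^{-2}$,*

$$\frac{w_l(y)}{w_k(y)}\le c_1\frac lk\qquad\text{for all }y\text{ and all }l\le k\text{ with }w_l(y)\ge z. \tag{14}$$

**Proof.** See the appendix. □

**Theorem 4.10.** *There are absolute constants $c,m_0>0$ with the following property. If $n=mb$, $m\ge m_0$ and $b\le m^{1/100}$, then for every deterministic $\lambda$ and every two-value rule,*

$$\mathscr EZ\ge b+c\ln m.$$

**Proof.** Let $X_j$ be the cost paid for job $j$ minus $\min_iC_{ij}$, so that $\mathscr E\sum_jX_j=\mathscr EZ-b$. Let $J_k$ be the set of jobs unassigned at the start of stage $k$. Then $k\le|J_k|\le bk$.

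Put $L=2c_1^2$ and $\eta=L^{-5}/80$. Consider the powers $k$ of $L^4$ with $L^4m^{1/4}\le k\le m^{1/2}$. Their number is $h=\ln m/(16\ln L)+O(1)$. Call $k$ *good* if

$$\mathscr E|J_{k/L^4}|\ge L^{-5}\,\mathscr E|J_k|.$$

When $k$ is replaced by $k/L^4$, the ratio $\mathscr E|J_k|/k\in[1,b]$ is multiplied by at most $L^4$, and by at most $1/L$ if $k$ is not good. If $g$ values are good, then $1/b\le L^{4g-(h-g)}$. Since $b\le m^{1/100}$, it follows that $g$ is at least a positive constant times $\ln m$.

We claim that every good $k$ satisfies

$$\mathscr E\,|\{j:X_j\ge\eta/(2k)\}|\ge\eta k. \tag{15}$$

The values of $k$ form a geometric sequence, so $\sum_k\frac\eta{2k}\mathbf 1\{X_j\ge\frac\eta{2k}\}\le2X_j$. Thus (15) implies $\mathscr E\sum_jX_j\ge g\eta^2/4$, which proves the theorem.

Fix a good $k$, and put $k_1=k/L^3$ and $k_2=k/L^4$. The *options* of $j\in J_k$ are its first and second machine in stage $k$. While $j$ is unassigned, an open option remains its first or second machine, and the history shows whether it is open. An option with weight $y$ is *live* in stage $l$ if it is open and $w_l(y)\ge z$. A job is *lost* if, at the start of some stage $l\in[k_2,k]$, it is unassigned and has no live option. We show that many jobs are lost, and that most lost jobs are expensive.

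*The risk to an option.* Let $j$ be unassigned with an open option of weight $y$, and let another job close a machine $i\in I_l(y)$ at the end of stage $l$. By Lemma 3.1(ii), the conditional probability that $i$ is this option is at least

$$\frac1{2w_l(y)}. \tag{16}$$

The only exception arises when the option is the second machine and $I_l(U_j)=\{i\}$. This happens at most once, since the option then becomes the first machine. The sum of these conditional probabilities over a range of stages has expectation equal to the probability that the option closes in that range while $j$ is unassigned.

*Many jobs are lost.* A job in $J_{k_2}$ that is not lost has one or two live options in stage $k_1$.

Suppose first that it has two, with weights $U<V$. By Lemma 3.1(ii),

$$B_l=\frac{\mathbf 1\{j\in J_l\text{ and both options are open in stage }l\}}{w_l(U)(w_l(V)-1)}$$

is a supermartingale as $l$ decreases from $k$, where $B_l=0$ if the indicator vanishes. Under (14), two live options in stage $k_1$ force $B_{k_1}\ge L^6B_k/c_1^2$. By Markov's inequality, this has conditional probability at most $c_1^2L^{-6}=L^{-5}/2$ for each $j\in J_k$.

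Suppose next that it has exactly one, with weight $y$. This option is still live in stage $k_2$, so (14) gives $w_{k_2}(y)\le w_{k_1}(y)/2$. The conditional probabilities in (16) then sum to at least

$$\frac{w_{k_1}(y)/2-1}{2w_{k_1}(y)}\ge\frac18$$

between the starts of stages $k_1$ and $k_2$. A job whose only live option closes in this period, while the job is unassigned, is lost. So this case and (14) occur together with probability at most $8\Pr(j\text{ is lost})$.

Writing $N^{\rm lost}$ for the number of lost jobs, we conclude that

$$\mathscr E|J_{k_2}|\le9\,\mathscr EN^{\rm lost}+\tfrac12L^{-5}\,\mathscr E|J_k|+nm^{-2}.$$

As $k$ is good and $m$ is large, $\mathscr EN^{\rm lost}\ge4\eta\,\mathscr E|J_k|$.

*Most lost jobs are expensive.* Suppose that a lost job is eventually assigned to one of its options, with weight $y$. This option was open, and the job unassigned, in a stage $l$ with $w_l(y)<z$.

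If $w_k(y)<z^2$, the option is among the $z^2$ lowest-numbered machines open in stage $k$. These receive at most $bz^2=o(k)$ jobs in total. If $w_k(y)\ge z^2$, the conditional probabilities in (16) up to stage $l$ sum to at least $\frac14\ln z$. Their sum has expectation at most one, so this has probability at most $4/\ln z=o(1)$ for each option. Hence the expected number of lost jobs assigned to an option is $o(\mathscr E|J_k|)$.

By Lemma 3.1(iii), for $j\in J_k$, the conditional probability that some other machine open in stage $k$ has $C_{ij}\le\eta/k$ is at most $\eta$. The expected number of jobs that pay more than $\eta/k$ is therefore at least

$$(4\eta-\eta-o(1))\,\mathscr E|J_k|\ge2\eta k.$$

Finally, the expected number of jobs with $\min_iC_{ij}>\eta/(2k)$ is $ne^{-\eta m/(2k)}=o(1)$. All these estimates are uniform in $\lambda$ and in the rule, and (15) follows. □

**Corollary 4.11.** *Let $n=mb\to\infty$ under Assumption 2.1, and let $Z\in\{Z^{\rm G},Z^{\rm MG}\}$. There are vectors $\lambda$, depending only on $m$ and $n$, for which $\mathscr EZ/\mathscr EZ^*\to1$ if and only if $m\ln m=o(n)$.*

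**Proof.** Sufficiency is Corollary 4.8(iii) with $\alpha=0$. If the condition fails, then along a subsequence $b/\ln m$ is bounded and $m\to\infty$. By Theorem 4.10 and Proposition 2.3, the ratio is then at least $(b+c\ln m)/(b+1)$, which stays bounded away from one. □

## 5. Summary

We have analyzed the greedy algorithms of [11,14] with any number of machines, for unit requirements, equal capacities and i.i.d. exponential costs. When there is no spare capacity, instance-independent multipliers can be asymptotically optimal in expectation precisely when $m\ln m=o(n)$. In the same setting, with equal multipliers and $m\to\infty$, the desirability order removes the fraction $\tau=0.8043\ldots$ of the expected error of a fixed order. Postponing the updates leaves this fraction unchanged, and no two-value rule with equal multipliers removes more.

The proofs rely on lack of memory and on the requirements being equal. We have not treated other cost distributions, nor determined whether unequal multipliers can lower the constant $\kappa$.

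## Appendix

**Proof of Lemma 4.1.** The variable $\Gamma_1$ has a log-concave density, so its failure rate is non-decreasing and $\mu$ is non-increasing. Also, $\mu(t)$ is the expected number of rings that a clock still needs at time $t$, given that it needs at least one. Hence $1\le\mu\le b$.

Since $t+\mu(t)$ is non-decreasing, $\mu(t)\le(b-t)^++\mu(b)$. Moreover,

$$\mu(b)\le\frac{\sqrt b}{\Pr(\Gamma_1>b)}=O(\sqrt b),$$

by the central limit theorem. Consequently $\frac1m\sum_k\mathscr E\mu_k^2\le\mathscr E\mu(\Gamma_1)^2=O(b)$. This gives $\mathscr E\bar\mu=O(\sqrt b)$ and, by monotonicity, $\mathscr E\mu_k^2=O(b)$ for $k\le K$.

For $k>K$ we use $\mu_k\le\mu_m$ and $\ln m\le2\ln k$. The Chernoff bound $\Pr(\Gamma_1\le b-y)\le e^{-y^2/(2b)}$ gives

$$\mathscr E\bigl((b-t_m)^+\bigr)^2\le\int_0^\infty\min(1,me^{-u/(2b)})\,du=2b(1+\ln m),$$

which proves (i).

Given $t_k$, the $k-1$ unfinished clocks are independent, each conditioned on $\Gamma_i>t_k$. Thus $Y_k$ is a sum of $k-1$ i.i.d. variables with mean $\mu_k$. The residual time $\xi$ of such a clock satisfies $\mathscr E(\xi-x)^+\le\mu_k\Pr(\xi>x)$. Integrating against $d(d-1)x^{d-2}$ gives $\mathscr E\xi^d\le d\mu_k\mathscr E\xi^{d-1}$ for $d\ge2$, so $\mathscr E\xi^6\le6!\,\mu_k^6$.

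The number of rings still needed is a conditional expectation of $\xi$, so its sixth moment obeys the same bound. Expanding the sixth power of the centered sum proves (ii). □

**Proof of Lemma 4.4.** The greedy algorithm has $F_k=\min(F_k^+,N_k)$. For the modified algorithm we may assume that $k$ is large, that $k<m$, and that jobs remain at the start of stage $k$. There is at most one update in each stage.

Condition on the history at an update in a stage $l=k+d>k$. Until the next update, the jobs are tried in a fixed order. By Lemma 3.1, their pairs of first and second machines at this update are independent and uniform. Expose each pair only when its job is tried.

For this update to be the last one before stage $k$ starts, the first job tried in each of the stages $l-1,\dots,k+1$ must find its machine open. This has probability at most

$$\prod_{h=k+1}^{l-1}\frac hl\le\exp\Bigl(-\frac{d(d-1)}{2(k+d)}\Bigr).$$

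The sum of these bounds over $d>k^{3/4}$ is $O(k^{-2})$.

Suppose, then, that the last update had $d\le k^{3/4}$. Call a job that is untried at the start of stage $k$ *stale* if a machine of its pair has closed by then. Given the exposed pairs, these jobs are stale independently, each with probability at most $2d/l\le\varepsilon_k/8$. Apply Hoeffding's inequality and sum over $N\ge k-1$, padding with dummy jobs if necessary. With probability $1-O(k^{-2})$, for every $N$, at most $\varepsilon_k\max(N,k-1)/4$ of the last $N$ jobs in the order are stale.

Assume this, and fix $x$. If no job with $R_j\le x$ is assigned in stage $k$, then $F_k(x)=F_k^+(x)$. Otherwise, let $j$ be the last such job. If an update in stage $k$ precedes its assignment, all jobs left have desirability at most $x$, and $F_k(x)=N_k$.

If no such update precedes it, then $\rho_j\le R_j\le x$, because its stored first machine is still open. At least $N_k$ jobs follow $j$ in the order, and each has stored value at most $x$. Those that are not stale have desirability at most $x$. By the choice of $j$, they survive the stage. Counting them among the last $N_k$ jobs gives (12). □

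**Proof of Lemma 4.5.** In stage $m$, both algorithms leave the $N_m$ smallest desirabilities, and $N_m$ is independent of the initial values. Hence

$$\mathscr ES_m\le\frac{\mathscr EN_m}{m-1},\qquad\mathscr EM_m\le\frac{2\,\mathscr EN_m}{(m-1)^2}.$$

Assigning jobs only decreases the two sums. So (2) gives, for $k\ge3$,

$$\frac{\mathscr ES_{k-1}}{k-1}\le\frac{\mathscr ES_k}k+O\Bigl(\frac{\mathscr EN_k}{k^3}\Bigr),\qquad\frac{\mathscr EM_{k-1}}{k-1}\le\frac{\mathscr EM_k}k+O\Bigl(\frac{\mathscr ES_k}{k^3}+\frac{\mathscr EN_k}{k^4}\Bigr).$$

By (7), $\mathscr EN_k=O(k\sqrt{b\ln k})$. Summing the first inequality yields $\mathscr ES_k=O(\sqrt{b\ln k})$. Summing the second then yields $\mathscr EM_k/k=O(\sqrt{b\ln k}/k^2)$. □

**Proof of Lemma 4.9.** By Lemma 3.1, a job $j$ selected in a stage $k\ge2$ goes to a uniform element of $I_k(U_j)$. We realize this choice with independent Poisson clocks. Run the clocks of all machines with $\lambda_i\le U_j$, closed ones included, until an open one rings. The other clocks stand still. The elapsed times $e_i$ of the clocks are then non-increasing in $i$, and so are their increments between any two moments.

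Let $q(t)=\Pr(\Gamma_1>t)$. The variables $\xi_i=q(\Gamma_i)$ are independent and uniform on $[0,1]$. Machine $i$ is open exactly when $\xi_i<q_i:=q(e_i)$.

We claim that, with probability at least $1-m^{-2}$, every non-decreasing sequence $(q_i)$ in $[0,1]$ and every $h\le m$ satisfy

$$\frac14\sum_{i\le h}q_i-\frac z2\le|\{i\le h:\xi_i<q_i\}|\le4\sum_{i\le h}q_i+\frac z2. \tag{A.1}$$

Round the $q_i$ down and up to the set $\{0\}\cup\{2^{-d}:0\le d\le\lceil\log_2m\rceil\}$. The rounded values lie between $q_i/2-1/m$ and $2q_i+1/m$, and there are only $e^{O(\ln^2m)}$ non-decreasing rounded sequences. For each of them and each $h$, let $a$ be the mean of the count. By Chernoff's bound, the count lies in $[a/2-z/4,\,2a+z/4]$ except with probability exponentially small in $z$. A union bound proves the claim.

Under (A.1), whenever the count is at least $z$, its ratio to $\sum_{i\le h}q_i$ lies in $[1/6,8]$.

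Now let $(q_i)$ and $(q'_i)$ belong to the starts of stages $k$ and $l\le k$. By log-concavity, $q(t+u)/q(t)$ is non-increasing in both $t$ and $u$. Thus $q'_i/q_i$ is non-decreasing in $i$, and

$$\frac{\sum_{i\le h}q'_i}{\sum_{i\le h}q_i}\le\frac{\sum_{i\le m}q'_i}{\sum_{i\le m}q_i}.$$

Take $h=|\{i:\lambda_i\le y\}|$. The counts corresponding to the four sums are $w_l(y)$, $w_k(y)$, $l$ and $k$, and all are at least $z$. Replacing the sums by the counts costs a factor of at most $48^2$, which gives (14). □
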